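# Coverage of the Differentially Private Parametric Bootstrap at Every Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the private parametric bootstrap has a coverage guarantee at a fixed sample size. Without privacy it has none: its worst-case coverage for a proportion is zero for every $n$. We find that Laplace noise supplies one. In one-parameter families with monotone likelihood ratio, the pivotal interval widened by $\epsilon/(1-e^{-\epsilon})$ is valid for every sample size, parameter and level, and no smaller factor suffices. We also determine the worst-case miscoverage of Efron's percentile limits in bounded one-parameter exponential families, exactly at small levels and within a factor $1+O(\epsilon)$ otherwise. For several parameters, we give finite-sample confidence regions and characterize the exponential families in which the bootstrap becomes uniformly accurate as $\epsilon\to0$. In the remaining families, no post-processing of the release does so.

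## 1 Introduction

Noise added for differential privacy is normally counted as an obstacle to inference.

This paper describes a place where it helps. Ferrando, Wang and Sheldon (2022) proposed the parametric bootstrap as a general way to construct private confidence intervals. They proved consistency as $n\to\infty$ with the parameter fixed, by showing that the privacy noise becomes negligible. Their experiments show more: coverage is close to nominal even for very small $n$, where the noise is far from negligible. We ask how bad coverage can be, for a given $\epsilon$, over *all* sample sizes and parameter values.

The difficult cases are those where sampling noise and privacy noise are comparable, and those near the boundary of the parameter space. Our main observation is that the inequality that makes the Laplace mechanism private also limits how fast the quantiles of the estimation error can change with the parameter. Simulating from the wrong parameter therefore does limited harm, whatever the value of $n$.

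We first define the procedure and prove three stability results. We then apply them to one-parameter families, where the constants are sharp (Theorems 1 and 2), to confidence regions (Theorem 3), and to scalar targets with nuisance parameters (Theorem 4).

One limitation is that we treat only Laplace perturbation of a sum, so the hybrid regression bootstrap of Ferrando et al. is not covered. A second is that the constants in Theorems 2 and 4 are not computed. Theorem 1 is explicit and holds for every $\epsilon$, while the other results are most informative for small $\epsilon$.

## 2 Background

**Definition 1** (Dwork et al., 2006). An algorithm is $\epsilon$-differentially private if replacing one record changes the probability of any event by a factor of at most $e^\epsilon$.

Each record contributes a statistic $t_i$ in a compact set $\mathcal T\subset\mathbb R^d$, scaled to have $\ell_1$ diameter at most one. Sufficient statistic perturbation (SSP) releases
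$$Y=\frac{S+w}{n},\qquad S=\sum_{i=1}^n t_i,$$
where the coordinates of $w$ are independent $\mathrm{Lap}(0,1/\epsilon)$ variables. It is $\epsilon$-private because the density of $w$ satisfies
$$p(z)\le e^{\epsilon\|z-z'\|_1}p(z').\tag{1}$$
Inequality (1) is preserved when an independent variable is added to $w$. Two constants will recur:
$$r=\frac{1-e^{-\epsilon}}{\epsilon}<1<R=\frac{e^\epsilon-1}{\epsilon}.$$

We use three facts about normal approximation. Let $X$ be a sum of i.i.d. centered variables bounded by one in absolute value. Let $V$ be its variance, $F$ its distribution function, and $\Phi_V$ that of $\mathcal N(0,V)$. The third absolute moments of the summands add up to at most $V$.

- **(F1)** $\int|F-\Phi_V|\le1$ (Goldstein, 2010).
- **(F2)** $|F(z)-\Phi_V(z)|\le\min(V^{-1/2},CV|z|^{-3})$ for an absolute constant $C$ (Berry–Esseen; Nagaev, 1965).
- **(F3)** Suppose instead that the summands are vectors in $\mathbb R^d$ of Euclidean norm at most one. For each $u>0$, $X$ can be coupled with a centered Gaussian $X'$ of the same covariance so that $\Pr(\|X-X'\|_2>u)\le C_de^{-u/C_d}$ (Zaitsev, 1987).

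## 3 Parametric Bootstrap

The $t_i$ are i.i.d. from a member of a family $\{P_\mu:\mu\in\mathcal M\}$ indexed by its mean, with $\mathcal M$ convex. By an *exponential family* we mean a minimal family
$$dP(t)=\exp(\theta^Tt-A(\theta))\,d\nu(t),\qquad\theta\in\mathbb R^d,$$
for which $\mathcal M$ is the interior of the convex hull of the support.

Noise can push $Y$ outside $\mathcal M$. For a boundary point $\mu$, let $P_\mu$ be a weak limit of members whose means tend to $\mu$, chosen measurably if there are several.

**Algorithm 1.**

1. Let $\hat\mu$ be the point of $\overline{\mathcal M}$ nearest to $Y$.
2. Draw $t_1^*,\dots,t_n^*\sim P_{\hat\mu}$ and fresh noise $w^*$.
3. Return the distribution of $Y^*=(\sum_i t_i^*+w^*)/n$.

Distance is Euclidean unless stated otherwise. In an exponential family, $\hat\mu$ is the SSP maximum likelihood fit of Ferrando et al. whenever that fit exists. As usual, we ignore Monte Carlo error.

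### 3.1 Confidence Intervals

For $d=1$, let $Q_\gamma(\mu)$ be the $\gamma$ quantile of $Y$ under $P_\mu$, extended with slope one outside $\overline{\mathcal M}$. The table lists three upper limits with nominal miss probability $\gamma$. Taking $\gamma=1-\alpha/2$ and $\gamma=\alpha/2$ gives the endpoints of a $1-\alpha$ interval.

| Method | Upper limit |
|---|---|
| Pivotal | $U_\gamma=Y-(Q_\gamma(\hat\mu)-\hat\mu)$ |
| Efron's percentile | $Q_{1-\gamma}(\hat\mu)$ |
| Exact | the solution $U^{\rm ex}_\gamma$ of $Q_\gamma(U^{\rm ex}_\gamma)=Y$ |

The exact limit is Neyman's test inversion. When $Q_\gamma$ is continuous and strictly increasing, it misses with probability exactly $\gamma$, but it requires a search over the parameter.

To *widen* an interval by $K$, first enlarge it if necessary to contain $\hat\mu$, then stretch it about $\hat\mu$ by the factor $K$.

### 3.2 Significance and Connection to Other Guarantees

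Without noise, a Bernoulli sample with very small mean usually consists of zeros. The bootstrap interval is then a single point, and no widening repairs it (see W. Wang, 2013).

The guarantees we know for the private parametric bootstrap are asymptotic. Ferrando et al. use the equivariance criterion of Beran (1997). Wang, Chang and Awan (2025) extend that approach to clamped statistics and prove asymptotic optimality among estimators based on the release. Awan and Wang (2025) obtain finite-sample coverage from a different procedure, which searches over parameters, and describe the bootstrap as at best an asymptotic approximation. Our results give finite-sample guarantees from simulation at the single fitted value.

## 4 Bootstrap Theory

This section bounds the effect of simulating from the wrong distribution. Proofs of all results are in the appendix.

### 4.1 Stability of quantiles

Write $P_0\le_{\rm lr}P_1$ if $dP_1/d(P_0+P_1)$ has a nondecreasing version.

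**Lemma 1.** *Let $P_0\le_{\rm lr}P_1$ be distributions on $[0,1]$ with means $\mu_0,\mu_1$. For all $n$, $\epsilon$ and $\gamma$, the quantiles of $Y$ satisfy*
$$r(\mu_1-\mu_0)\le Q_\gamma(P_1)-Q_\gamma(P_0)\le R(\mu_1-\mu_0).$$

The next lemma needs no ordering. Fix a norm on $\mathbb R^d$ and let $W_1$ be the corresponding Wasserstein distance. Let $\rho(P)$ be the $1-\alpha$ quantile of $\|Y-\mathbb EY\|$ under $P$.

**Lemma 2.** *For all $P_0,P_1$ on $\mathcal T$ and all $n$, $\epsilon$ and $\alpha$,*
$$|\rho(P_1)-\rho(P_0)|\le(e^\epsilon-1)\,W_1(P_0,P_1).$$

### 4.2 Stability of distribution functions

For a Euclidean unit vector $a$, let $H_{P,a}$ be the distribution function of $a^T(Y-\mathbb EY)$ under $P$. Write KS for Kolmogorov distance, and define
$$\delta(V,V')=\frac{|V-V'|}{V+V'+\epsilon^{-2}}.$$

**Lemma 3.** *Let $V,V'$ be the variances of $a^TS$ under distributions $P,P'$ on $\mathcal T$. Then*
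$$\delta(V,V')/21-\epsilon\le\mathrm{KS}(H_{P,a},H_{P',a})\le C_d\,\delta(V,V')+\epsilon.$$

## 5 Applications

We apply these results to (i) pivotal intervals, (ii) percentile intervals, (iii) confidence regions and (iv) problems with nuisance parameters.

**Pivotal intervals.** Call a family on $[0,1]$ *ordered* if $P_\mu\le_{\rm lr}P_{\mu'}$ whenever $\mu<\mu'$. One-parameter exponential families are ordered. Nondecreasing maps preserve the likelihood ratio order, so clamped and rescaled Poisson, Gaussian location and gamma scale families are ordered too. In those cases Algorithm 1 matches the *clamped* mean, as in indirect estimation (Wang, Chang and Awan, 2025). An interval for that mean maps monotonically to one for the original parameter.

**Theorem 1.** *In an ordered family, for every $\epsilon>0$, $n\ge1$, $\gamma\in(0,1)$ and every value of $Y$,*
$$U_\gamma-\hat\mu=k\,(U^{\rm ex}_\gamma-\hat\mu)\quad\text{for some }k\in[r,R].$$
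*Consequently, the pivotal interval widened by*
$$\frac1r=\frac{\epsilon}{1-e^{-\epsilon}}$$
*has coverage at least $1-\alpha$ for all $n$, $\mu$ and $\alpha$. It lies inside the exact interval widened by $e^\epsilon$. No smaller factor gives this coverage guarantee, even for Bernoulli data.*

The tails of the noise matter. With Gaussian noise, no finite factor works at all levels (Appendix B).

**Percentile intervals.** Ferrando et al. use Efron's percentile interval in their experiments. Its coverage is unchanged if the replicates are projected onto $\overline{\mathcal M}$ or converted to the natural parameter. Define its worst-case one-sided miss probability by
$$\bar\gamma=\sup\ \mathbb P_\mu\big(Q_{1-\gamma}(\hat\mu)<\mu\big).$$
The supremum is over all one-parameter exponential families on $[0,1]$, all $n$ and all $\mu\in\mathcal M$.

**Theorem 2.** *There are absolute constants $C,\gamma_0>0$ such that, for $0<\epsilon\le1$ and $0<\gamma<1/2$,*
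$$\tfrac12(2\gamma)^r\le\bar\gamma\le e^{C\epsilon}\cdot\tfrac12(2\gamma)^r.$$
*If $\gamma\le\gamma_0$, then*
$$\bar\gamma=\tfrac12(2\gamma)^{(1-e^{-\epsilon})/\epsilon}.$$

Reflection gives the same statement for lower limits. Thus, for $\alpha\le2\gamma_0$, the unmodified two-sided interval has coverage at least $1-\alpha^r$ at every sample size.

**Confidence regions.** In several dimensions, the ordering is replaced by a Lipschitz condition.

**Theorem 3.** *Suppose $W_1(P_\mu,P_{\mu'})\le\chi\|\mu-\mu'\|$ on $\mathcal M$, and use the same norm in Algorithm 1. Let $\hat\rho=\rho(P_{\hat\mu})$ and assume $\eta=2\chi(e^\epsilon-1)<1$. For all $n$, $\mu$ and $\alpha$,*
$$\mathbb P_\mu\Big(\|Y-\mu\|\le\frac{\hat\rho}{1+\eta}\Big)\le1-\alpha\le\mathbb P_\mu\Big(\|Y-\mu\|\le\frac{\hat\rho}{1-\eta}\Big).$$
*For histograms with any number of cells, $\chi=1$ in the $\ell_1$ norm. For every exponential family on a finite set, $\chi<\infty$.*

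The last class includes log-linear models and discrete graphical models, with no bound on their natural parameters.

**Nuisance parameters.** Now take any exponential family on $\mathcal T$ and a target $a^T\mu$. The bootstrap estimates the error distribution $H_{\mu,a}=H_{P_\mu,a}$ by $H_{\hat\mu,a}$. The pivotal interval subtracts its quantiles from $a^TY$. For any estimator $\hat H$ computed from $(Y,n,a,\epsilon)$, put
$$\mathrm{Err}(\hat H)=\sup_{n,\ \mu\in\mathcal M,\ \|a\|_2=1}\mathbb E_\mu\,\mathrm{KS}(\hat H,H_{\mu,a}).$$
With $v_a(\mu)=\mathrm{Var}_\mu(a^Tt)$, define a modulus of continuity for the variance function:
$$\omega(\epsilon)=\sup_{\mu,\mu'\in\mathcal M,\ \|a\|_2=1}\ \frac{|v_a(\mu)-v_a(\mu')|}{v_a(\mu)+v_a(\mu')+\|\mu-\mu'\|_2/\epsilon}.$$

**Theorem 4.** *Let $0<\epsilon\le1$ and $\bar\omega=\omega(\epsilon)+\epsilon$. The following hold with constants $c,C>0$ depending only on $d$.*

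1. *The bootstrap has $\mathrm{Err}\le C\bar\omega$. For all $n,\mu,a,\alpha$, the coverage of its pivotal interval is within $C\bar\omega\log(3/\bar\omega)$ of $1-\alpha$.*
2. *Every estimator has $\mathrm{Err}(\hat H)\ge c\,\omega(\epsilon)-C\epsilon$.*

So the bootstrap becomes uniformly accurate as $\epsilon\to0$ exactly when $\omega(\epsilon)\to0$. In each family it is minimax up to constants and an additive $O(\epsilon)$.

A Lipschitz variance function gives $\omega(\epsilon)=O(\epsilon)$. This covers all one-parameter families and all families on finite sets.

Two parameters already suffice for failure. Take $t=(x,x^4)/3$ with Lebesgue base measure for $x\in[-1,1]$. Then $\omega\equiv1$, and for every $\epsilon$ and $\alpha$ the pivotal interval for the first coordinate has worst-case coverage at most $1/2$ (Appendix C).

## 6 Related work

Du et al. (2020) used simulation from a private fit for Gaussian means. Asiaee and Pal (2026) study asymptotic and bootstrap intervals for SSP with Gaussian noise. Wang, Kifer, Lee and Karwa (2018) approximate private statistics by combining a normal limit for the data with the exact noise distribution. Lemma 3 uses that approximation with an error bound free of $n$.

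Finite-sample private inference by other methods includes Karwa and Vadhan (2018) for Gaussian means, Awan and Slavković (2018) for proportions, and the simulation methods of Awan and Wang (2025) and Cella and Hector (2026). Chadha, Duchi and Kuditipudi (2024) and Pandey et al. (2026) develop private nonparametric resampling with asymptotic coverage.

Besides (F1)–(F3), the proofs borrow several ideas. Lemma 2 follows the dynamic view of transport (Benamou and Brenier, 2000), and Theorem 2 uses Cramér's exponential tilting. Finiteness of $\chi$ is the known boundedness of weighted least squares solutions (Stewart, 1989; Ben-Tal and Teboulle, 1990). Theorem 4 uses a self-concordance argument of the kind in Bach (2010), and Le Cam's two-point method.

## 7 Numerical values

The table evaluates the formulas of Theorems 1 and 2. No simulations were run.

| $\epsilon$ | 0.1 | 0.25 | 0.5 | 1 |
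|---|---|---|---|---|
| Widening factor $1/r$ | 1.051 | 1.130 | 1.271 | 1.582 |
| $\frac12(2\gamma)^r$ at $\gamma=0.025$ | 0.029 | 0.035 | 0.047 | 0.075 |

The last row is a lower bound on the worst-case miss probability of a nominal 97.5% percentile limit. We have not shown that $\gamma_0\ge0.025$, so we do not claim equality at this level.

## 8 Conclusion

Laplace noise gives the parametric bootstrap a guarantee that it lacks without privacy. With one parameter, the constant $(1-e^{-\epsilon})/\epsilon$ governs both the necessary widening of pivotal intervals and the worst case of percentile intervals. With several, uniform accuracy is determined by the variance function, and the bootstrap attains it whenever any post-processing can.

## References

- Asiaee and Pal (2026). Noise-calibrated inference from differentially private sufficient statistics in exponential families. arXiv:2603.02010.
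- Awan and Slavković (2018). Differentially private uniformly most powerful tests for binomial data. *NeurIPS*.
- Awan and Wang (2025). Simulation-based, finite-sample inference for privatized data. *JASA*; arXiv:2303.05328.
- Bach (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.*
- Benamou and Brenier (2000). A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numer. Math.*
- Ben-Tal and Teboulle (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.*
- Beran (1997). Diagnosing bootstrap success. *Ann. Inst. Statist. Math.*
- Cella and Hector (2026). Prior- and likelihood-free probabilistic inference with finite-sample calibration guarantees. arXiv:2603.14752.
- Chadha, Duchi and Kuditipudi (2024). Resampling methods for private statistical inference. arXiv:2402.07131.
- Du, Foot, Moniot, Bray and Groce (2020). Differentially private confidence intervals. arXiv:2001.02285.
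- Dwork, McSherry, Nissim and Smith (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
- Ferrando, Wang and Sheldon (2022). Parametric bootstrap for differentially private confidence intervals. *AISTATS*; arXiv:2006.07749.
- Goldstein (2010). Bounds on the constant in the mean central limit theorem. *Ann. Probab.*
- Karwa and Vadhan (2018). Finite sample differentially private confidence intervals. *ITCS*.
- Nagaev (1965). Some limit theorems for large deviations. *Theory Probab. Appl.*
- Pandey, Sarkar, Loh and Mukherjee (2026). One-shot private confidence regions via resampling. arXiv:2610.08460.
- Stewart (1989). On scaled projections and pseudoinverses. *Linear Algebra Appl.*
- W. Wang (2013). A note on bootstrap confidence intervals for proportions. *Statist. Probab. Lett.*
- Wang, Chang and Awan (2025). Optimal debiased inference on privatized data via indirect estimation and parametric bootstrap. arXiv:2507.10746.
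- Wang, Kifer, Lee and Karwa (2018). Statistical approximating distributions under differential privacy. *J. Privacy and Confidentiality*.
- Zaitsev (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probab. Theory Related Fields*.

## A Proofs for Bootstrap Theory

In the first two proofs, $P_s=(1-s)P_0+sP_1$ has mean $\mu_s$, and $S'$ is a sum of $n-1$ draws from $P_s$.

**Proof of Lemma 1.** Fix $s\in(0,1)$. The function $\sigma=d(P_1-P_0)/dP_s$ is bounded and nondecreasing. Under $P_s$ it has mean zero, and $\mathrm{Cov}(\sigma,t)=\mu_1-\mu_0$.

For a threshold $y$, let $h(t)=\Pr(t+S'+w>ny)$ and $f=h'$. Then
$$\partial_s\mathbb P_s(Y>y)=n\,\mathrm{Cov}(\sigma,h),\qquad\partial_y\mathbb P_s(Y>y)=-n\,\mathbb Ef.$$
Implicit differentiation at $y=Q_\gamma(P_s)$ gives $dQ_\gamma(P_s)/ds=\mathrm{Cov}(\sigma,h)/\mathbb Ef$. It is therefore enough to prove
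$$r\,\mathrm{Cov}(\sigma,t)\,\mathbb Ef\le\mathrm{Cov}(\sigma,h)\le R\,\mathrm{Cov}(\sigma,t)\,\mathbb Ef.\tag{2}$$

By (1), $\log f$ is $\epsilon$-Lipschitz. Let $I$ be an interval of length $|I|\le1$ and let $z\in I$. Splitting $I$ at $z$ gives
$$r|I|f(z)\le\int_If\le R|I|f(z).\tag{3}$$
The same bounds hold with $f(z)$ replaced by any convex combination of values of $f$ on $I$.

Take three independent draws $t_1,t_2,t_3$ and write $\sigma_i=\sigma(t_i)$, and similarly $h_i,f_i$. With $k$ denoting the index other than $i$ and $j$,
$$6\,\mathrm{Cov}(\sigma,h)=\mathbb E\sum_{i<j}(\sigma_j-\sigma_i)(h_j-h_i),$$
$$6\,\mathrm{Cov}(\sigma,t)\,\mathbb Ef=\mathbb E\sum_{i<j}(\sigma_j-\sigma_i)(t_j-t_i)f_k.$$
Both sums are symmetric, so we may compare them when $t_1\le t_2\le t_3$. Put $u=t_2-t_1$ and $v=t_3-t_2$. Each sum is linear in the two nonnegative increments of $\sigma$, with the following coefficients.

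| Increment | First sum | Second sum |
|---|---|---|
| $\sigma_2-\sigma_1$ | $(h_2-h_1)+(h_3-h_1)$ | $(uf_2)+(uf_3+vf_2)$ |
| $\sigma_3-\sigma_2$ | $(h_3-h_2)+(h_3-h_1)$ | $(vf_2)+(vf_1+uf_2)$ |

By (3), each bracket in the middle column lies between $r$ and $R$ times the corresponding bracket in the last. This proves (2). ∎

**Proof of Lemma 2.** Let $Z_s=S+w-n\mu_s$ under $P_s$, and let $L=n(e^\epsilon-1)W_1(P_0,P_1)$. Take a smooth, bounded, nondecreasing $\psi$ with bounded derivative, and define
$$\Psi(s)=\mathbb E\,\psi(\|Z_s\|-Ls).$$
Fix $s$ and put $\phi(z)=\psi(\|z\|-Ls)$ and $B=\mathbb E\,\psi'(\|Z_s\|-Ls)$. In the dual norm, $\mathbb E\|\nabla\phi(Z_s)\|_*\le B$.

Let $(t,t')$ be an optimal coupling of $P_0$ and $P_1$, independent of $Z'=S'+w-n\mu_s$. Write $t_u=t+u(t'-t)$. Differentiating the law of the summands, the centering and the term $Ls$ gives
$$\Psi'(s)=n\,\mathbb E\int_0^1(t'-t)^T\big[\nabla\phi(t_u+Z')-\mathbb E\nabla\phi(Z_s)\big]du-LB.$$
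The point $t_u$ is within $\ell_1$ distance one of every point of $\mathcal T$. By (1), for fixed $t_u$ the densities of $t_u+Z'$ and $Z_s$ have ratio in $[e^{-\epsilon},e^\epsilon]$. The expectation of the bracket over $Z'$ thus has dual norm at most $(e^\epsilon-1)B$.

Hence $\Psi'\le0$, so $\|Z_1\|-L$ is stochastically smaller than $\|Z_0\|$. Exchange $P_0$ and $P_1$, and divide by $n$. ∎

**Proof of Lemma 3.** The characteristic function of $a^Tw$ is $\prod_j(1+a_j^2u^2/\epsilon^2)^{-1}$. It lies between $e^{-u^2/\epsilon^2}$ and $(1+u^2/\epsilon^2)^{-1}$. By Fourier inversion, the density of $a^Tw$ is at most $\epsilon/2$. Let $G_V$ be the distribution function of $\mathcal N(0,V)+a^Tw$. Then (F1) gives
$$\sup_z\big|\Pr\big(a^T(S-\mathbb ES+w)\le z\big)-G_V(z)\big|\le\epsilon/2.\tag{4}$$
It remains to compare $G_V$ and $G_{V'}$. Assume $V\le V'$ and write $\delta=\delta(V,V')$.

Some $|a_j|$ is at least $d^{-1/2}$, so the log density of $a^Tw$ is $\sqrt d\,\epsilon$-Lipschitz. Thus $|G_V''|\le\min(V^{-1},\sqrt d\,\epsilon^2)$. Since $\partial_VG_V=G_V''/2$,
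$$\mathrm{KS}(G_V,G_{V'})\le\sqrt d\,\frac{V'-V}{V+\epsilon^{-2}}\le\sqrt d\,\frac{2\delta}{1-\delta}.$$
As $\mathrm{KS}\le1$, the upper bound follows.

For the lower bound, let $s^2=V+V'+\epsilon^{-2}$ and $N\sim\mathcal N(0,1)$. The function $\phi(z)=e^{-z^2/(2s^2)}=\mathbb Ee^{izN/s}$ has total variation two. Therefore
$$2\,\mathrm{KS}(G_V,G_{V'})\ge\mathbb E\Big[\big(e^{-VN^2/(2s^2)}-e^{-V'N^2/(2s^2)}\big)e^{-N^2/(\epsilon s)^2}\Big]\ge\frac\delta2\,\mathbb E\big[N^2e^{-N^2}\big].$$
The last expectation equals $3^{-3/2}$, and $4\cdot3^{3/2}<21$. ∎

## B Proofs for One-Parameter Families

**Proof of Theorem 1.** By Lemma 1, all difference quotients of $Q_\gamma$ lie in $[r,R]$. This extends to the endpoints of $\mathcal M$ by weak convergence, and beyond them by definition. Now
$$U_\gamma-\hat\mu=Y-Q_\gamma(\hat\mu)=Q_\gamma(U^{\rm ex}_\gamma)-Q_\gamma(\hat\mu),$$
which proves the first claim. The widened pivotal interval therefore contains the exact interval, and lies inside the exact interval widened by $R/r=e^\epsilon$.

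For sharpness, take Bernoulli data with mean $m/n$ and let $\gamma<1/2$. If $Y\le0$, the fit is a point mass at zero. The upper limit widened by $K$ is then at most $K\log(1/(2\gamma))/(n\epsilon)$. Also
$$\Pr(Y\le0)=\tfrac12\mathbb Ee^{-\epsilon S}=\tfrac12(1-\epsilon rm/n)^n\to\tfrac12e^{-\epsilon rm}.$$
Letting $m$ decrease to $K\log(1/(2\gamma))/\epsilon$ shows that the worst-case miss probability is at least
$$\tfrac12(2\gamma)^{rK}.\tag{5}$$
If $K<1/r$ and $\gamma=\alpha/2$, this exceeds $\alpha$ for small $\alpha$. ∎

With Gaussian noise, the same construction needs only $m=O(\sqrt{\log(1/\alpha)})$, and $\Pr(Y\le0)\ge\frac12(1-m/n)^n$. Every fixed $K$ therefore fails for small $\alpha$.

**Proof of Theorem 2.** The argument for (5), with $K=1$, applies to the percentile limit and proves the lower bound. Below, $c$ and $C$ denote positive absolute constants.

We first record that, if $S$ has variance $V$ and $\ell>0$,
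$$\Pr(-10\le S-\mathbb ES\le10+\ell)\ge\Phi_V(\ell)-\tfrac12\ge\frac{c}{1+\sqrt V/\ell}.\tag{6}$$
For $V\le25$, this follows from Chebyshev's inequality. For $V>25$, use (F2) and $\Phi_V(10)-\frac12\ge2/\sqrt V$.

*Step 1: reduction to two tail probabilities.* The function $Q_{1-\gamma}$ is continuous and strictly increasing, and exceeds $\mu$ at the right endpoint of $\mathcal M$. So either a miss is impossible, or $Q_{1-\gamma}(\mu_0)=\mu$ for some $\mu_0\in\mathcal M$. In the latter case, with $b$ denoting the miss probability,
$$\gamma=\mathbb P_{\mu_0}(Y>\mu),\qquad b=\mathbb P_\mu(Y<\mu_0).$$

Suppose first that $u=n(\mu_0-\mu)\ge0$. Let $G$ be the approximation in (4) under $\mu_0$. It is symmetric and is concave on $[0,\infty)$. We have $\frac12>\gamma\ge G(u)-\epsilon/2\ge\frac12-\epsilon/2$. Lemma 1 and (4) then give
$$b\le G(Ru)+\epsilon/2\le\tfrac12+(R+1)\epsilon/2\le\gamma+2\epsilon.$$
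Moreover, $\gamma\ge\mathbb P_{\mu_0}(Y>\mu_0)\ge e^{-10}/4$, by (6) with $\ell\to\infty$. Thus $b\le e^{C\epsilon}\gamma$, which suffices, and this case cannot occur when $\gamma$ is small. From now on, $\mu_0<\mu$.

*Step 2: tilting.* Let $\theta_0$ and $\theta_0+\Delta$ be the natural parameters of $\mu_0$ and $\mu$. Write $\mathbb E_s$ for expectation under $\theta_0+s$, and $v(s)$ for the variance of $S$ there. Since $v'$ is the third cumulant and the summands have range at most one, $|v'|\le v$. Put
$$\lambda=\min(\epsilon,\Delta),\qquad q=\lambda^2v(\lambda),\qquad\varphi(z)=e^{-\lambda z}\Pr(w\le z).$$
Then $0<\varphi\le1$ and $|\varphi'|\le\epsilon$.

The cumulant generating function of $S$ under $\theta_0$ has second derivative $v$. Its first derivative is $n\mu_0$ at $0$ and $n\mu$ at $\Delta$. Changing measure therefore gives $\gamma=e^{-I_0}J_0$ and $b=e^{-I_1}J_1$, where
$$I_0=\int_0^\Delta\min(s,\lambda)v(s)\,ds,\qquad J_0=\mathbb E_\lambda\varphi(S-n\mu),$$
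$$I_1=\int_0^\Delta\min(\Delta-s,\lambda)v(s)\,ds,\qquad J_1=\mathbb E_{\Delta-\lambda}\varphi(n\mu_0-S).$$
Hence
$$\frac{2b}{(2\gamma)^r}=e^{-(I_1-rI_0)}\,(2J_0)^{1-r}\,\frac{J_1}{J_0}.\tag{7}$$

*Step 3: the exponents.* We show that
$$I_1-rI_0\ge\frac{\epsilon q}{12e}.\tag{8}$$
If $v(s)$ is replaced by $e^s$, the two integrals become
$$i_0=\lambda e^\Delta-e^\lambda+1\ge\lambda^2/2,\qquad i_1=e^\Delta(1-e^{-\lambda})-\lambda.$$
Let $r_\lambda=(1-e^{-\lambda})/\lambda$. Then
$$i_1-r_\lambda i_0=\frac{2\cosh\lambda-2-\lambda^2}{\lambda}\ge\frac{\lambda^3}{12}.$$
The derivative of $r_\lambda$ is at most $-1/4$ on $(0,1]$, so $r_\lambda-r\ge(\epsilon-\lambda)/4$. It follows that $i_1-ri_0\ge\epsilon\lambda^2/12$.

In general $v(s)=e^su(s)$ with $u$ nonincreasing. The kernel $k(s)=\min(\Delta-s,\lambda)-r\min(s,\lambda)$ is nonincreasing, is at least $\lambda/2$ on $[0,\lambda/4]$, and has a zero $s_0<\Delta$. Therefore $k(s)(u(s)-u(s_0))\ge0$ throughout, and
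$$I_1-rI_0\ge u(s_0)\frac{\epsilon\lambda^2}{12}+\frac{\lambda^2}8\big(u(\lambda/4)-u(s_0)\big)\ge\frac{\epsilon\lambda^2}{12}u(\lambda).$$
This proves (8).

*Step 4: the remaining factors.* The arguments of $\varphi$ in $J_0$ and $J_1$ have means $-D_0$ and $-D_1$, where
$$D_0=\int_\lambda^\Delta v,\qquad D_1=\int_0^{\Delta-\lambda}v,\qquad e^{-\epsilon}D_0\le D_1\le e^\epsilon D_0.$$
Let $J(D,V)=\mathbb E\varphi(\sqrt VN-D)$ for standard normal $N$. By (F1), $J_0$ and $J_1$ are within $\epsilon$ of $J(D_0,v(\lambda))$ and $J(D_1,v(\Delta-\lambda))$, respectively. Join these two points by the path
$$(D_0,v(\lambda))\to(D_1,v(\lambda))\to(D_1,v(0))\to(D_1,v(\Delta-\lambda)).\tag{9}$$
The first two moves each multiply one coordinate by a factor in $[e^{-\epsilon},e^\epsilon]$. The third changes $V$ by at most $D_1$, because $|v'|\le v$.

If $\Delta\le\epsilon$, then $D_0=D_1=0$ and only the second move is present. It changes $J$ by at most $\epsilon$, since $|V\partial_VJ|\le\frac12\mathbb E|N^2-1|\le1$.

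If $\Delta>\epsilon$, then $\varphi(z)$ equals $1/2$ for $z\le0$ and $e^{-\epsilon z}-\frac12e^{-2\epsilon z}$ for $z>0$. It is nonincreasing and continuously differentiable, with $\int|\varphi'|=1/2$ and $\int|\varphi''|=\epsilon/2$. Writing $p_V$ for the $\mathcal N(0,V)$ density, we have
$$\partial_DJ=-\int_0^\infty\varphi'(z)p_V(z+D)\,dz,$$
$$2\partial_VJ=\int_0^\infty\varphi''(z)p_V(z+D)\,dz=-\int_0^\infty\varphi'(z)p_V'(z+D)\,dz.$$
For $z\ge D$ we have $Dp_V(z)\le V|p_V'(z)|\le\beta$, where $\beta=\min(1,V/D^2)$. Thus
$$|D\partial_DJ|\le\beta,\qquad|V\partial_VJ|\le\beta,\qquad|D\partial_VJ|\le\epsilon\beta.\tag{10}$$
The total change along (9) is at most $3\epsilon\max\beta\le3\epsilon$.

In both cases $|J_1-J_0|\le5\epsilon$. Also, $\varphi(S-n\mu)\ge e^{-11}/2$ on the event in (6), taken under $\mathbb E_\lambda$ with $\ell=1/\lambda$. When $D_0>0$, this uses the monotonicity of $\varphi$. Hence $J_0\ge c/(1+\sqrt q)$. Since $1-r\le\epsilon/2$, equations (7) and (8) give
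$$\frac{2b}{(2\gamma)^r}\le\exp\Big\{\epsilon\Big(C+C\sqrt q-\frac q{12e}\Big)\Big\}.$$
The inner expression is bounded above, which proves the general upper bound. It is nonpositive once $q$ exceeds an absolute constant $q_0$.

*Step 5: equality at small levels.* It remains to treat $q\le q_0$. Then $J_0\ge c$ and
$$\log(J_0/\gamma)=I_0\le eq_0/2+\lambda D_0.$$
By choosing $\gamma_0$ small, we can make $\Lambda=\lambda D_0$ exceed any given absolute constant. In particular $\lambda=\epsilon<\Delta$, $D_0\ge1$ and $J_0,J_1\le1/2$. Put $V_0=v(\epsilon)=q/\epsilon^2$. We claim that
$$J_1-J_0\le C\Big(\frac{\epsilon V_0}{D_0^2}+\frac{V_0}{D_0^3}\Big)\le\frac{C'\epsilon q}{\Lambda^2}.\tag{11}$$

If $V_0<D_0$, the fourth moment bound gives
$$J_1-J_0\le\tfrac12-J_0\le\tfrac12\mathbb P_\lambda(S>n\mu)\le\frac{3V_0^2+V_0}{2D_0^4}\le\frac{2V_0}{D_0^3}.$$

If $V_0\ge D_0$, then $V\le2eV_0$ and $D\ge D_0/e$ along (9). By (10), $J$ changes by at most $C\epsilon V_0/D_0^2$. Since $\varphi'$ vanishes on the negative axis, integration by parts and (F2) bound both normal approximation errors by $CV_0/D_0^3$. This proves (11).

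Finally, $(2J_0)^{1-r}\le1$, so (7) is at most $\exp\{\epsilon q(C/\Lambda^2-1/(12e))\}$. This is at most one when $\gamma_0$ is a small enough absolute constant. ∎

## C Proofs for Several Parameters

**Proof of Theorem 3.** The Lipschitz condition passes to weak limits. Since $\|\hat\mu-\mu\|\le2\|Y-\mu\|$, Lemma 2 gives
$$|\hat\rho-\rho(P_\mu)|\le\eta\|Y-\mu\|.$$
The event $\|Y-\mu\|\le\rho(P_\mu)$, which has probability $1-\alpha$, therefore lies between the two events in the theorem.

For histograms, take $t=e_j/2$ for a record in cell $j$. Both $W_1(P_\mu,P_{\mu'})$ and $\|\mu-\mu'\|_1$ then equal the total variation distance.

For an exponential family on a finite set and any function $g$,
$$\nabla_\mu\mathbb E_\mu g=\mathrm{Cov}_\mu(t)^{-1}\mathrm{Cov}_\mu(t,g).$$
This is the slope of a weighted least squares fit of $g$ on $t$. By Cramer's rule and the Cauchy–Binet formula, it is a convex combination of the slopes of the affine functions that interpolate $g$ at $d+1$ affinely independent support points (Ben-Tal and Teboulle, 1990). There are finitely many such sets. The gradient is therefore bounded uniformly over $\mu$ and over 1-Lipschitz $g$. Kantorovich duality gives $\chi<\infty$. ∎

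Taking $g=(a^Tt)^2$ shows that the variance function is Lipschitz on finite sample spaces. For $d=1$ it is 1-Lipschitz, because its derivative is the third cumulant divided by the variance.

**Proof of Theorem 4, part 1.** Let $\theta$ be the true natural parameter. Define
$$Z=n(Y-\mu),\qquad M=n\nabla^2A(\theta)+\epsilon^{-2}I,\qquad\xi=\|M^{-1/2}Z\|_2.$$
Each coordinate of $M^{-1/2}(S-n\mu)$ has variance at most one and summands bounded by $\epsilon\le1$. Also $\|M^{-1/2}w\|_2\le\epsilon\|w\|_2$. Bernstein's inequality gives $\Pr(\xi>u)\le Ce^{-u/C}$. We will show that
$$\mathrm{KS}(H_{\hat\mu,a},H_{\mu,a})\le C\bar\omega(1+\xi).\tag{12}$$
This is immediate if $\epsilon\xi>1/2$, so assume otherwise.

We construct a member of the family whose variances are close to the true ones and whose mean is close to $Y$. Let $h$ minimize
$$nA(\theta+h)-nh^TY+\frac{\|h\|_2^2}{2\epsilon^2},$$
and put $\tilde\mu=\nabla A(\theta+h)$. Then
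$$n(\tilde\mu-\mu)+\epsilon^{-2}h=Z.\tag{13}$$
Tilting by $sh$ changes densities, and hence variances, by a factor between $e^{-s\|h\|_2}$ and $e^{s\|h\|_2}$. Multiply (13) by $h^T$ and use $\int_0^1e^{-su}ds\ge1/(1+u)$. This gives
$$\frac{h^TMh}{1+\|h\|_2}\le h^TZ\le\xi\sqrt{h^TMh}.$$
Since $\|h\|_2\le\epsilon\sqrt{h^TMh}$, we obtain $\|h\|_2\le\epsilon\xi(1+\|h\|_2)$, and so $\|h\|_2\le2\epsilon\xi$. Projection is nonexpansive, so (13) yields
$$n\|\hat\mu-\tilde\mu\|_2\le n\|Y-\tilde\mu\|_2=\epsilon^{-2}\|h\|_2\le2\xi/\epsilon.$$

Let $V,\tilde V,\hat V$ be the variances of $a^TS$ under $\mu,\tilde\mu,\hat\mu$. The bound on $h$ gives $\delta(V,\tilde V)\le\tanh(\|h\|_2/2)\le\epsilon\xi$. The inequality defining $\omega$ passes to boundary limits, and gives
$$|\hat V-\tilde V|\le\omega(\epsilon)\big(\hat V+\tilde V+2\xi\epsilon^{-2}\big).$$
Hence $\delta(\tilde V,\hat V)\le\omega(\epsilon)(1+2\xi)$. Two applications of Lemma 3 prove (12), and taking expectations bounds Err.

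The pivotal interval covers exactly when $H_{\hat\mu,a}(a^T(Y-\mu))\in[\alpha/2,1-\alpha/2]$. The variable $H_{\mu,a}(a^T(Y-\mu))$ is uniform. By (12), the two differ by at most $C\bar\omega\log(3/\bar\omega)$, except with probability at most $\bar\omega$. The coverage bound follows. ∎

**Proof of Theorem 4, part 2.** Let $\kappa\in(0,1)$ be a small constant depending on $d$, chosen below. By enlarging $C$, we may assume that $\epsilon$ is below any given constant depending on $d$, and in particular that $\epsilon\le\kappa$.

Choose $\mu,\mu',a$ for which the ratio defining $\omega=\omega(\epsilon)$ is at least $\omega/2$. Set
$$n=\left\lfloor\frac{\kappa}{\epsilon\|\mu-\mu'\|_2}\right\rfloor\ge1.$$
Then $\epsilon^{-2}\le(2/\kappa)\,n\|\mu-\mu'\|_2/\epsilon$, so $\delta(nv_a(\mu),nv_a(\mu'))\ge\kappa\omega/4$. Keeping $n$ fixed, move $\mu'$ toward $\mu$ until the maximum of this quantity over unit vectors equals $\kappa\omega/4$. Let $a$ now denote a maximizer. Lemma 3 gives
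$$\mathrm{KS}(H_{\mu,a},H_{\mu',a})\ge\kappa\omega/84-\epsilon.\tag{14}$$
If $\Gamma,\Gamma'$ are the two covariance matrices of $S$, the construction also ensures
$$\|n\mu-n\mu'\|_2\le\kappa/\epsilon,\qquad\pm(\Gamma-\Gamma')\preceq\kappa(\Gamma+\epsilon^{-2}I).$$

We next show that the two laws of $S+w$ are within $1/2$ in total variation. Shifting $w$ by $z$ changes its law by at most $\epsilon\|z\|_1/2$. This permits three comparisons.

1. Replace $S$ by a Gaussian with the same mean and covariance. By (F3), this changes each law by at most $C\epsilon\log(e/\epsilon)$.
2. Add an independent $\mathcal N(0,\sqrt\kappa\,\epsilon^{-2}I)$ vector. This changes each law by at most $d\kappa^{1/4}$.
3. The two resulting Gaussian components have covariances within a factor $1\pm\sqrt\kappa$, and means within Mahalanobis distance $\kappa^{3/4}$. Their total variation distance is thus bounded by a function of $(\kappa,d)$ that vanishes as $\kappa\to0$.

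Choosing $\kappa$ and then $\epsilon$ small makes the total at most $1/2$. Integrate the triangle inequality for KS against the minimum of the two densities of $Y$. This shows that the errors of any $\hat H$ at $\mu$ and $\mu'$ sum to at least half the left side of (14), which proves the bound. ∎

**The quartic example.** Under the density proportional to $e^{-x^4/s^4}$ on $[-1,1]$, the mean of $t=(x,x^4)/3$ is $(0,\Theta(s^4))$ as $s\to0$. The variance of its first coordinate is $\Theta(s^2)$. Comparing scales $s'\ll s\to0$ gives $\omega(\epsilon)=1$.

Now take $s=n^{-1/3}$. The second coordinate of $S$ tends to zero in probability, so $\Pr(Y_2<0)\to1/2$, while $Y\to0$ in probability. When $Y_2<0$ and $Y$ is near zero, its projection lies on the strictly convex curve $(x,x^4)/3$. The fitted distribution is then a point mass, and the pivotal interval is $Y_1\pm O(1/n)$.

The true first coordinate is zero, and $n^{5/6}Y_1$ has a nondegenerate normal limit. The probability of covering while $Y_2<0$ therefore tends to zero. The limit superior of the coverage is at most $1/2$. ∎
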